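\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\PSet}{\mathcal P}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\LL}{\mathcal L}
\newcommand{\lb}{\overline\lambda}
\newcommand{\lt}{\widetilde\lambda}
\newcommand{\gt}{\widetilde g}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iss}{\textsc{iss}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
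\newtheorem{example}[theorem]{Example}

\title{\bf A Sharp Test on Nonlinear Lyapunov Data for ISS\\ under Statistically Slow Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study input-to-state stability (\iss) of randomly switched systems with switching intensity at most $\lb$. The subsystems have \iss-Lyapunov functions with a common nonlinear decay rate $\varphi$, and these functions bound one another through a nonlinear gain $\psi$. We give an explicit test on $(\varphi,\psi,\lb)$ under which an \iss{} estimate in $L_1$ holds at all times, even for disturbances that anticipate the switching. For smooth data with $\psi'>0$ the test is exact. Whenever it fails, some planar system with the same data, whose vector fields are continuous and are smooth away from the origin, is not \iss{} even in probability. This strengthens a theorem of Chatterjee and Liberzon, which requires linear data and bounds the state only on individual excursions.
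\end{abstract}

\section{Introduction}

Input-to-state stability (\iss), due to Sontag~\cite{Son}, bounds the state of a nonlinear system by a decaying function of its initial condition plus a function of the size of the disturbance. A switched system need not inherit this property from its subsystems, and the usual remedy is to switch slowly. If the subsystems have \iss-Lyapunov functions with decay rate $\lambda_\circ$ and $V_i\le\mu V_j$, then an average dwell-time greater than $(\ln\mu)/\lambda_\circ$ suffices~\cite{VCL}. The linear comparison between the $V_i$ is a real restriction. Dwell-time theory has therefore been extended to nonlinear rates and gains~\cite{DM,LTL}. There the dwell-time must exceed the supremum, over all levels of the Lyapunov function, of the time that the flow needs to undo one jump.

Chatterjee and Liberzon~\cite{CL} considered random signals whose numbers of switches obey a Poisson-type bound with parameters $\lb,\lt$. For linear data with $\mu<(\lt+\lambda_\circ)/\lb$, they bounded the expected state on each of a sequence of random excursion intervals. They left open how to combine these bounds into one estimate. Estimates valid at all times have since been found for Markovian switching~\cite{CP,HM}, and for diffusions satisfying a dissipation inequality with a convex rate~\cite{MC}. See also~\cite{THS} for characterizations of stochastic \iss{} in discrete time, and~\cite{WTCM} for stability without inputs under renewal and semi-Markov switching. We know of no earlier work that determines which nonlinear Lyapunov data guarantee \iss{} under random switching.

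This article answers that question for mode-independent data and the statistically slow signals of~\cite{CL}. From the decay rate $\varphi$, the gain $\psi$ in $V_i\le\psi(V_j)$, and $\lb$, we form an explicit series $M$. We prove that the condition
\begin{equation}\label{e:test}
\int_0^1\frac{\dd v}{\varphi(v)M(v)}=\infty
\end{equation}
yields an \iss{} estimate in $L_1$ at all times, with an explicit gain and a tail bound. For smooth data with $\psi'>0$, and among systems with continuous vector fields, neither the condition nor the tail bound can be improved. For linear data~\eqref{e:test} becomes $\lb\ln\mu<\lambda_\circ$. It can also hold when the time needed to undo a jump is unbounded, so that no dwell-time condition of the above type applies.

Several of our tools are classical. The series $M$ is a Neumann series of the kind used by Harrison and Resnick~\cite{HR} for storage processes. Our time reversal is the duality of Siegmund~\cite{Sie}, in the pathwise form of Asmussen and Schock Petersen~\cite{ASP}. The counterexamples are analyzed with perturbed test functions~\cite{Kus}. The new ingredients are the reduction of the problem to the single condition~\eqref{e:test}, and the realization of the worst case, critical cases included, by switched systems without state jumps.

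We fix the setting in \S\ref{s:prelim}, state the results in \S\ref{s:results}, and prove them in \S\ref{s:proofs}. A consequence for feedback design appears in \S\ref{s:syn}, and \S\ref{s:remarks} comments on semi-Markov signals.

\section{Preliminaries}\label{s:prelim}

We write $\norm\cdot$ for the Euclidean norm, and $\wedge,\vee$ for minimum and maximum. The classes $\Kinf$ and $\KL$ have their usual meaning, ``smooth'' means $C^\infty$, and $1/\infty:=0$.

\subsection{Randomly switched systems with disturbances}

Let $\PSet$ be a finite set, and let $f_i:\R^n\times\R^k\to\R^n$, $i\in\PSet$, be continuous with $f_i(0,0)=0$. Let $\sigma$ be a $\PSet$-valued c\`adl\`ag process with augmented natural filtration $(\mathfrak F_t)_{t\ge0}$. The number of its jumps in $]s,t]$ is denoted by $N_\sigma(t,s)$. We consider
\begin{equation}\label{e:sys}
\dot x=f_\sigma(x,d),\qquad x(0)=x_0\in\R^n .
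\end{equation}
An \emph{input} is a jointly measurable process $d$ whose essential supremum $\norm d_\infty$, over both time and the sample space, is finite. It need not be adapted. A \emph{solution} is a measurable process whose paths are almost surely Carath\'eodory solutions of~\eqref{e:sys}. We do not need uniqueness, since our upper bounds hold for every solution.

\subsection{Input-to-state stability}

\begin{defn}
The system~\eqref{e:sys} is \emph{\iss{} in $L_1$} if there are $\alpha,\gamma\in\Kinf$ and $\beta\in\KL$ such that, for all initial states, inputs and solutions,
\begin{equation}\label{e:ideal}
\E\bigl[\alpha(\norm{x(t)})\bigr]\le\beta(\norm{x_0},t)+\gamma(\norm d_\infty)\qquad\text{for all }t\ge0 .
\end{equation}
\end{defn}

For deterministic inputs, this is the estimate sought in~\cite{CL}. The conclusion proved there carries the indicator of an excursion interval inside the expectation, and it follows from~\eqref{e:ideal} on doubling $\beta$ and $\gamma$. By Markov's inequality, \eqref{e:ideal} also implies \emph{\iss{} in probability}: for each $\eps>0$ there are $\beta_\eps\in\KL$ and $\gamma_\eps\in\Kinf$ with $\PP\bigl(\norm{x(t)}>\beta_\eps(\norm{x_0},t)+\gamma_\eps(\norm d_\infty)\bigr)\le\eps$ for all $t\ge0$.

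\section{Analysis Results}\label{s:results}

\subsection{Statistically slow switching}

\begin{defn}
Let $\lb>0$. The signal $\sigma$ has \emph{rate at most $\lb$} if
$\E[N_\sigma(t+s,t)\mid\mathfrak F_t]\le\lb s$ for all $s,t\ge0$.
\end{defn}

The \emph{class G} of~\cite{CL} consists of the signals for which, with some $\lb,\lt>0$,
\begin{equation}\label{e:G}
\PP\bigl(N_\sigma(t+s,t)=j\mid\mathfrak F_t\bigr)\le e^{-\lt s}(\lb s)^j/j!
\end{equation}
for all stopping times $t$, all $s\ge0$ and all integers $j\ge0$. Summing over $j$ shows that $\lt\le\lb$.

\begin{lemma}\label{l:poisson}
A signal of class G has rate at most $\lb$. If $\sigma$ has rate at most $\lb$, then on an extension of the probability space its switching instants are contained in a Poisson process of rate $\lb$.
\end{lemma}

Throughout, $\varphi:[0,\infty[\,\to[0,\infty[$ is locally Lipschitz and vanishes exactly at $0$, and $\psi\in\Kinf$ satisfies $\psi(v)>v$ for $v>0$.

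\begin{assumption}\label{a:V}
There are continuous functions $V_i:\R^n\to[0,\infty[$, continuously differentiable away from $0$, and $\alpha_1,\alpha_2,\rho\in\Kinf$, such that for all $i,j\in\PSet$, $x\in\R^n$ and $d\in\R^k$:
\begin{itemize}
\item[(V1)] $\alpha_1(\norm x)\le V_i(x)\le\alpha_2(\norm x)$;
\item[(V2)] $\frac{\partial V_i}{\partial x}(x)f_i(x,d)\le-\varphi(V_i(x))$ whenever $x\ne0$ and $V_i(x)\ge\rho(\norm d)$;
\item[(V3)] $V_i(x)\le\psi(V_j(x))$.
\end{itemize}
\end{assumption}

These conditions exclude finite escape times. By~\cite{PW}, every finite family of \iss{} subsystems with $C^1$ right-hand sides satisfies them, with $\varphi$ linear and $\psi=2\alpha_2\circ\alpha_1^{-1}$.

For functions $q$ on $]0,\infty[$ define
\begin{equation}\label{e:K}
(Kq)(v):=\lb\int_v^{\psi(v)}\frac{q(s)}{\varphi(s)}\dd s,\qquad M:=\sum_{j\ge1}K^j1,\qquad H:=1+M .
\end{equation}
We shall see that $M$ is either identically infinite, or finite and continuous. In the second case we put $w(0):=0$ and, for $v,c>0$ and Borel sets $A$,
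\[
w(v):=\exp\Bigl(\lb\int_1^v\frac{\dd s}{\varphi(s)M(s)}\Bigr),\qquad
\pi_c(A):=\frac1{H(c)}\sum_{j\ge0}(K^j\mathbf 1_A)(c).
\]
Thus $\pi_c$ is a probability measure on $[c,\infty[$.

\begin{theorem}\label{t:main}
Consider the system~\eqref{e:sys} under the following hypotheses:
\begin{itemize}
\item[\rm(N1)] $\sigma$ has rate at most $\lb$;
\item[\rm(N2)] Assumption~\ref{a:V} holds;
\item[\rm(N3)] the data $(\varphi,\psi,\lb)$ satisfy~\eqref{e:test}.
\end{itemize}
Then the system is \iss{} in $L_1$. More precisely, $M$ is finite, $w\in\Kinf$, and there is $\beta\in\KL$, depending only on $\alpha_2,\varphi,\psi,\lb$, such that
\begin{equation}\label{e:main}
\E\Bigl[\sqrt{w(\alpha_1(\norm{x(t)}))}\Bigr]\le\beta(\norm{x_0},t)+2\sqrt{w(\rho(\norm d_\infty))}\qquad(t\ge0).
\end{equation}
Moreover, if $c>0$ and $R\ge c\ge\alpha_2(\norm{x_0})\vee\rho(\norm d_\infty)$, then
\begin{equation}\label{e:tail}
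\PP\bigl(V_{\sigma(t)}(x(t))>R\bigr)\le\pi_c(]R,\infty[)\le w(c)/w(R)\qquad(t\ge0).
\end{equation}
\end{theorem}

\subsection{Necessity of the test}

\begin{theorem}\label{t:conv}
Let $\varphi$ be smooth on $[0,\infty[$, and let $\psi$ be smooth with $\psi'>0$ on $]0,\infty[$. Fix $\rho\in\Kinf$ and $D>0$. Let $\sigma$ alternate between two modes at the instants of a Poisson process of rate $\lb$. In each case below there is a planar two-mode system with scalar input that satisfies Assumption~\ref{a:V} with the given $\varphi,\psi,\rho$, and that behaves as stated for every $x_0$ on the open positive first half-axis.
\begin{enumerate}[\rm(i)]
\item If $M\equiv\infty$, then for $d\equiv D$ and every $R>0$ we have $\frac1t\int_0^t\PP(\norm{x(s)}\le R)\dd s\to0$ as $t\to\infty$.
\item If $M$ is finite and~\eqref{e:test} fails, then for $d\equiv0$ the state does not tend to $0$ in probability.
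\item If $M$ is finite, and $\eps>0$ and $R\ge c:=\rho(D)$ are given in advance, then for $d\equiv D$
\[
\limsup_{t\to\infty}\PP\bigl(V_{\sigma(t)}(x(t))>R\bigr)\ge\pi_c(]R,\infty[)-\eps .
\]
\end{enumerate}
In {\rm(i)} and {\rm(iii)} the $f_i$ and $V_i$ are smooth. In {\rm(ii)} they are continuous, and smooth for $x\neq0$.
\end{theorem}

This signal belongs to class G for every $\lt\le\lb$, and the systems in (i) and (ii) are not \iss{} in probability. Consequently, data as in Theorem~\ref{t:conv} guarantee \iss{} in $L_1$, or in probability, for all systems satisfying (N1) and (N2) \emph{if and only if}~\eqref{e:test} holds. By (iii), the first bound in~\eqref{e:tail} is optimal for such data.

\subsection{Special cases}

We begin with the setting of~\cite{CL}.

\begin{corollary}\label{c:lin}
Let $\sigma$ be of class G. Suppose that $C^1$ functions $V_i$ satisfy {\rm(V1)} and, for some $\lambda_\circ>0$, $\mu\ge1$ and $\chi\in\Kinf$,
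\begin{equation}\label{e:lin}
\tfrac{\partial V_i}{\partial x}(x)f_i(x,d)\le-\lambda_\circ V_i(x)+\chi(\norm d),\qquad V_i\le\mu V_j .
\end{equation}
If $\lb\ln\mu<\lambda_\circ$, then the system is \iss{} in $L_1$. If $\lb\ln\mu\ge\lambda_\circ$, then some smooth planar system and some signal satisfy these hypotheses, with the same $\lambda_\circ,\mu,\lb,\lt$, and \iss{} in probability fails.
\end{corollary}

The condition of~\cite{CL} implies ours, because $\lb\ln\mu\le\lb(\mu-1)\le\lb\mu-\lt$.

For nonlinear data, the time needed to undo one switch at level $v$ is $\Delta(v):=\int_v^{\psi(v)}\dd s/\varphi(s)$.

\begin{corollary}\label{c:rec}
Condition~\eqref{e:test} holds if $\lb\Delta(v)\le1$ for all small $v$ and $\limsup_{v\to\infty}\lb\Delta(v)<1$. It fails if $\lb\Delta(v)\ge1$ for all large $v$, or if $\liminf_{v\to0}\lb\Delta(v)>1$.
\end{corollary}

Thus the critical value $\lb\Delta\equiv1$ is permitted near the origin but not near infinity, and nothing is required in between. The test reaches well beyond this corollary.

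\begin{example}\label{ex:unb}
Let $\varphi(v)=v$, and let $\mathcal J$ consist of the intervals $[4^j,4^j+j]$ and $[-4^j-j,-4^j]$, $j\ge1$. Suppose that $\psi(v)=ev$ unless $\ln v$ is interior to a member of $\mathcal J$. This allows $\Delta(v)=\ln(\psi(v)/v)$ to be unbounded both near $0$ and near $\infty$. Nevertheless~\eqref{e:test} holds whenever $\lb<1/e$.

To see this, use the coordinate $y=\ln v$ and let $\Lambda(y):=\sum_{J\in\mathcal J}(|J|-|y-\min J|)_+$. The summands have disjoint supports, so $\Lambda$ is $1$-Lipschitz and has slope $-1$ on each $J$. The upper limit of integration in $K$ is at most $\max J+1$ if $y\in J$, and equals $y+1$ otherwise. In both cases $Ke^\Lambda\le\lb e\,e^\Lambda$. Hence $M\le e^\Lambda/(1-\lb e)$. Finally, $\Lambda$ vanishes on a subset of $]-\infty,0]$ of infinite measure.
\end{example}

\subsection{Discussion}

Under the original condition $\mu\lb<\lt+\lambda_\circ$ of~\cite{CL}, the estimate~\eqref{e:ideal} has an elementary proof. Indeed, \eqref{e:lin} gives
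\begin{equation}\label{e:voc}
V_{\sigma(t)}(x(t))\le\Xi(t,0)\,\alpha_2(\norm{x_0})+\chi(\norm d_\infty)\int_0^t\Xi(t,s)\dd s
\end{equation}
with $\Xi(t,s)=\mu^{N_\sigma(t,s)}e^{-\lambda_\circ(t-s)}$, and $\E\,\Xi(t,s)$ decays exponentially by~\eqref{e:G}. This argument depends on linearity. Since $\Delta$ is unchanged by a common nonlinear rescaling of the $V_i$, data with unbounded $\Delta$, as in Example~\ref{ex:unb}, cannot be made linear in that way.

Two limits of Theorem~\ref{t:conv} deserve mention. First, it concerns the worst system with the given data, and a particular system may be \iss{} although the test fails. Second, in case (ii) we do not obtain vector fields that are Lipschitz at the origin. We do not know the exact criterion near the origin for that smaller class.

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:poisson}]
From~\eqref{e:G} we get $\E[N_\sigma(t+s,t)\mid\mathfrak F_t]\le\lb s\,e^{(\lb-\lt)s}$. Applying this to $j$ equal subintervals and letting $j\to\infty$ proves the first assertion.

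For the second, let $A$ be the compensator of $N(t):=N_\sigma(t,0)$. Since $\lb t-N(t)$ is a submartingale, uniqueness of the Doob--Meyer decomposition shows that $\lb t-A(t)$ is nondecreasing. Hence $A(t)=\int_0^t\lambda(s)\dd s$ for a predictable $\lambda$ with values in $[0,\lb]$. Adjoin an independent Poisson random measure of unit intensity on $[0,\infty[\,\times[0,\lb]$, and let $N'$ count its atoms $(s,a)$ with $a>\lambda(s)$. In the joint filtration, $N$ and $N'$ have intensities $\lambda$ and $\lb-\lambda$. By independence they have no common jumps. So $N+N'$ is a counting process with unit jumps and compensator $\lb t$. By Watanabe's theorem~\cite[Chapter~II]{Bre}, every such process is Poisson of rate $\lb$.
\end{proof}

\subsection{Normalization, and properties of the series}

Rescaling time replaces $(\lb,\varphi)$ by $(1,\varphi/\lb)$ and leaves $K$ and $w$ unchanged. We therefore assume $\lb=1$. Let $\ell(v):=\int_1^v\dd s/\varphi(s)$ and $\ell(0):=-\infty$. Since $\varphi$ is Lipschitz near $0$, the map $\ell$ takes $]0,\infty[$ onto an interval $I=\,]-\infty,y_\infty[$ with $0<y_\infty\le\infty$.

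From now on we express levels, functions and measures in the coordinate $y=\ell(v)$, keeping their names. The map $g:=\ell\circ\psi\circ\ell^{-1}$ is an increasing homeomorphism of $I$ with $g(y)>y$, so its forward and backward iterates tend to the two ends of $I$. We have
\[
(Kq)(y)=\int_y^{g(y)}q(s)\dd s,\qquad w(y)=\exp\int_0^y\frac{\dd s}{M(s)},
\]
and~\eqref{e:test} reads $\int_{-\infty}^0\dd y/M(y)=\infty$. For $j\ge1$, the number $(K^j\mathbf 1_A)(y_0)$ is the volume of the set of \emph{chains}
\begin{equation}\label{e:chain}
\{(y_1,\dots,y_j):\ y_{i-1}\le y_i\le g(y_{i-1})\text{ for }1\le i\le j,\ y_j\in A\}.
\end{equation}

For $b\in I$, let $\kappa_b$ be the continuous function that equals $1$ up to $b$, equals $0$ from $g(b)$ on, and is affine in between. Put $H_b:=\sum_{j\ge0}K^j\kappa_b$. By~\eqref{e:chain} we have $K^j\kappa_b(y)\le(g(b)-y)_+^j/j!$ for $j\ge1$. Thus $H_b$ is continuous, vanishes from $g(b)$ on, and satisfies $H_b=\kappa_b+KH_b$. Also $H_b\uparrow H$ as $b\uparrow y_\infty$.

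\begin{lemma}\label{l:series}\mbox{}
\begin{enumerate}[\rm(a)]
\item The function $e^yH_b(y)$ is nondecreasing on $]-\infty,b]$. For each $y_0\in I$, the function $\sup_{b\ge y_0}H_b(\cdot)/H_b(y_0)$ is locally bounded.
\item Either $H\equiv\infty$, or $H$ is finite and continuous, $H=1+KH$, and $e^yH(y)$ is nondecreasing.
\item Let $H$ be finite, let $m$ be any primitive of $2/H$, and put $q:=mH-1$. Then
\begin{equation}\label{e:key}
Kq-q\ge\ln2-m .
\end{equation}
\item If $H$ is finite, then $\int_0^{y_\infty}\dd y/M(y)=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y'\le y\le b$, monotonicity of $g$ gives $H_b(y')\le H_b(y)+\int_{y'}^yH_b$. Gronwall's inequality yields $H_b(y')\le e^{y-y'}H_b(y)$, which is the first claim.

Now let $J\subset I$ be a compact interval containing $y_0$, and put $2\delta:=\min_J(g(y)-y)$. If $b\ge g(\max J)$, then for $y\le y'\le y+\delta$ in $J$,
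\[
H_b(y)\ge\int_{y'}^{y'+\delta}H_b\ge(1-e^{-\delta})H_b(y').
\]
Finitely many applications of these two comparisons bound $H_b/H_b(y_0)$ on $J$, independently of $b$. If $y_0\le b\le g(\max J)$, use instead $H_b(y_0)\ge1$ and $H_b\le H_{g(\max J)}$.

(b) If $H(y_0)<\infty$, then $H$ is locally bounded by (a). Monotone convergence gives $H=1+KH$, so $H$ is continuous. The monotonicity in (a) passes to the limit.

(c) Fix $y$ and put $\delta:=g(y)-y$. For $s\ge y$, part (b) gives
\[
(m(s)-m(y))H(s)=2\int_y^s\frac{H(s)}{H(a)}\dd a\ge2(1-e^{y-s}).
\]
Using $KH=H-1$, we obtain
\begin{align*}
(Kq-q)(y)&=\int_y^{g(y)}(m(s)-m(y))H(s)\dd s-m(y)-\delta+1\\
&\ge\delta-1+2e^{-\delta}-m(y).
\end{align*}
The minimum of $\delta-1+2e^{-\delta}$ is $\ln2$.

(d) If $y_\infty<\infty$, then~\eqref{e:chain} gives $M(y)\le e^{y_\infty-y}-1$, and the claim follows. Let $y_\infty=\infty$, and suppose that $\int_0^\infty\dd y/H<\infty$. Take $m(y):=-2\int_y^\infty\dd s/H(s)$ in (c). Then $S:=-q=|m|H+1$ is positive and satisfies $S\ge\ln2+KS$. Iteration gives $S\ge H\ln2$, that is, $|m|+1/H\ge\ln2$. As $m(y)\to0$, we get $1/H(y)\ge1/2$ for large $y$, a contradiction. Since $1/M\ge1/H$, this proves (d).
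\end{proof}

\subsection{Sufficiency}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By (N3) and Lemma~\ref{l:series}(b), $M$ is finite, positive and continuous. By (N3) and Lemma~\ref{l:series}(d), $w$ increases from $0$ to $\infty$ on $I$. So $w\in\Kinf$ in the original coordinate. We proceed in five steps.

\emph{Step 1: the tail of $\pi_c$.} Fix $c\in I$ and let $U(y):=\pi_c(]y,y_\infty[)$, so that $U=1$ below $c$. By its definition, $\pi_c$ consists of an atom at $c$ and the density $y\mapsto\pi_c([g^{-1}(y),y])$ above $c$. Hence $U$ is Lipschitz on $[c,y_\infty[$, and
\begin{equation}\label{e:harm}
-U'(y)=\pi_c([g^{-1}(y),y])=U(g^{-1}(y))-U(y)\qquad\text{for a.e. }y>c .
\end{equation}
Let $y\ge c$. Split each chain~\eqref{e:chain} that starts at $c$ and ends above $y$ at its last point $a\le y$. The next point $s$ lies in $]y,g(a)]$, and the continuations from $s$ have total weight $H(s)$. Since $g(a)\le g(y)$ and $KH=M$,
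\[
U(y)=\int_{[g^{-1}(y),y]}\pi_c(\mathrm da)\int_y^{g(a)}H(s)\dd s\le\pi_c([g^{-1}(y),y])\,M(y).
\]
Together with~\eqref{e:harm}, this gives $U'\le-U/M$ almost everywhere above $c$. Therefore
\begin{equation}\label{e:U}
U(R)\le w(c)/w(R)\qquad(R\ge c).
\end{equation}

\emph{Step 2: the dual process.} Let $Z$ increase at unit speed and jump from $z$ to $g^{-1}(z)$ at the points of a unit Poisson process. If $y_\infty<\infty$, we absorb $Z$ at $y_\infty$ and put $U(y_\infty):=0$. Write $\PP_R$ for the law of $Z$ started at $R$. The paths depend monotonically on $R$. By~\eqref{e:harm}, the process $U(Z)$, stopped when $Z$ falls below $c$, is a bounded martingale. Hence
\begin{equation}\label{e:ruin}
\PP_R\Bigl(\inf_{s\ge0}Z(s)<c\Bigr)\le\pi_c(]R,y_\infty[)\le1\wedge\frac{w(c)}{w(R)}\qquad(c,R\in I),
\end{equation}
the case $R<c$ being trivial.

\emph{Step 3: $Z$ escapes upward.} Fix $c<y$ in $I$, and let $A:=\{\inf Z<c\}$. Some iterate $g^{-j}(y)$ lies below $c$, so $j$ sufficiently quick jumps take $Z$ from $y$ to below $c$. By monotonicity there is $\eps>0$ with $\PP_z(A)\ge\eps$ for all $z\le y$. The conditional probability of $A$, given the path up to time $s$, is thus at least $\eps$ on $\{Z(s)<y\}$. By L\'evy's zero--one law it tends to $\mathbf 1_A$. It follows that, almost surely, $A$ occurs whenever $Z(s)<y$ for arbitrarily large $s$. Letting $c\to-\infty$ in~\eqref{e:ruin}, we conclude that
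\begin{equation}\label{e:escape}
\lim_{t\to\infty}\PP_R\Bigl(\inf_{s\ge t}Z(s)<y\Bigr)=0\qquad(y,R\in I).
\end{equation}

\emph{Step 4: time reversal.} Put $Y(s):=\ell(V_{\sigma(s)}(x(s)))$ and $y_0:=\ell(\alpha_2(\norm{x_0}))$. Take any $c\in I$ with $c\ge\ell(\rho(\norm d_\infty))$. Let $\Pi$ be the Poisson process of Lemma~\ref{l:poisson}. Between points of $\Pi$, (V2) gives $\dot Y\le-1$ almost everywhere on $\{Y>c\}$. At each $\tau\in\Pi$, whether or not it is a switching instant, $Y(\tau)\le g(Y(\tau-))$, where $g(-\infty):=-\infty$.

Fix $t\ge0$ and $R\in I$. Almost surely $t\notin\Pi$. The points $t-\tau$, $\tau\in\Pi\cap[0,t]$, form a unit Poisson process on $[0,t]$. Use them to drive $Z$ from $Z(0)=R$.

Suppose that $Y(t)>R$ and that $Z\ge c$ on $[0,t]$. Consider $Y((t-s)-)-Z(s)$, with $Y(0-):=Y(0)$. This difference is positive at $s=0$. Between jumps it cannot decrease while it is positive, because then $Y>c$. It stays positive at jumps, because $g^{-1}$ is strictly increasing. Thus $Z$ is not absorbed, and $Z(t)<Y(0)\le y_0$. We have shown that, almost surely,
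\begin{equation}\label{e:incl}
\{Y(t)>R\}\subset\Bigl\{\inf_{s\le t}Z(s)<c\Bigr\}\cup\{Z(t)<y_0\}.
\end{equation}
The argument is pathwise, so adaptedness of $d$ plays no role. If $y_0\le c$, the second event on the right is contained in the first, and~\eqref{e:ruin} yields~\eqref{e:tail}.

\emph{Step 5: integration.} For $a>0$ let $R(a)\in I$ solve $w(R(a))=a^2$. Define
\[
B(r,t):=\int_0^\infty\PP_{R(a)}\Bigl(\inf_{s\ge t}Z(s)<\ell(\alpha_2(r))\Bigr)\dd a .
\]
Take probabilities in~\eqref{e:incl} with $R=R(a)$ and integrate over $a$. By~\eqref{e:ruin} and the identity $\int_0^\infty(1\wedge W/a^2)\dd a=2\sqrt W$,
\[
\E\sqrt{w(Y(t))}\le B(\norm{x_0},t)+2\sqrt{w(c)} .
\]
Let $c\downarrow\ell(\rho(\norm d_\infty))$ and use (V1). This gives~\eqref{e:main} with $B$ in place of $\beta$.

The function $B$ is nondecreasing in $r$ and nonincreasing in $t$. By~\eqref{e:ruin} it is at most $2\sqrt{w(\ell(\alpha_2(r)))}$, a $\Kinf$ function of $r$. By~\eqref{e:escape} and dominated convergence it tends to $0$ as $t\to\infty$. Consequently
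\[
\beta(r,t):=re^{-t}+\int_1^2\!\int_0^1B\bigl(ar,(t-s)_+\bigr)\dd s\dd a
\]
is a $\KL$ majorant of $B$.
\end{proof}

\subsection{Necessity}

In the worst case, every switch would raise $Y$ to $g(Y)$. A two-mode system without state jumps cannot do this exactly, since two switches in quick succession nearly cancel. We show that the error can be made as small as we like at each level.

Assume the hypotheses of Theorem~\ref{t:conv}, so that $g$ is a smooth diffeomorphism. Put $c:=\ell(\rho(D))$. We use two kinds of pairs $(\gt,p)$ of smooth functions on $I$.
\begin{itemize}
\item The \emph{free pair} is $(g,0)$.
\item A \emph{truncated pair} has parameters $c'<c''<c$ and $P\ge1$. The function $p\ge0$ equals $P$ up to $c'$ and vanishes from $c''$ on. We set $\gt(y):=y+\xi_0(y)(g(y)-y)$, where $\xi_0$ is smooth and nondecreasing, vanishes up to $c'-1$, and equals $1$ from $c'$ on.
\end{itemize}
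In both cases $\gt$ is an increasing diffeomorphism of $I$ with $y\le\gt(y)\le g(y)$. Define
\[
\LL F(y):=(p(y)-1)F'(y)+F(\gt(y))-F(y).
\]

\begin{lemma}\label{l:real}
Fix such a pair and continuous functions $Q,\eta:I\to\,]0,\infty[$. There is a planar two-mode system satisfying Assumption~\ref{a:V} with the following property. Let $d\equiv D$, let $x_0$ lie on the open positive first half-axis, and put $Y(t):=\ell(V_{\sigma(t)}(x(t)))$. If $F\in C^1(I)$ is bounded above, $|F'|\le Q$, and $\LL F-\eta\ge h$ for a bounded Borel function $h$, then
\begin{equation}\label{e:avg}
\limsup_{t\to\infty}\frac1t\int_0^t\E\,h(Y(s))\dd s\le0 .
\end{equation}
For a truncated pair, the $f_i$ and $V_i$ are smooth. For the free pair they are continuous, smooth for $x\ne0$, and independent of $d$.
\end{lemma}

\begin{proof}
\emph{Step 1: dynamics on a cylinder.} Let $a$ be smooth, $2\pi$-periodic and $[0,1]$-valued, with $a=0$ on $[\frac12,1]$ and $a=1$ on $[-1,-\frac12]$. For $(u,\theta)\in I\times(\R/2\pi\mathbb Z)$ and $i\in\{1,2\}$, put
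\[
Y_i(u,\theta):=u+a((-1)^i\theta)\,(\gt(u)-u).
\]
Then $u\le Y_i\le\gt(u)$. For each $\theta$, the map $u\mapsto Y_i$ is a convex combination of two increasing diffeomorphisms of $I$. So $(Y_i,\theta)$ is a global coordinate system. In these coordinates we define mode $i$ by
\begin{equation}\label{e:dyn}
\dot Y_i=-1+\xi(d)\,p(Y_i),\qquad\dot\theta=\nu(Y_i)\sin((-1)^i-\theta).
\end{equation}
The smooth function $\nu\ge0$ is chosen in Step~2. For a truncated pair, $\xi:\R\to[0,1]$ is smooth, $\xi(D)=1$, and $\xi(d)=0$ whenever $\ell(\rho(|d|))\le c''$. For the free pair, $\xi$ is irrelevant.

Set $V_i:=\ell^{-1}(Y_i)$. If $V_i\ge\rho(|d|)$, then $\xi(d)p(Y_i)=0$, which gives (V2). Also $Y_i\le\gt(u)\le g(Y_j)$, which is (V3).

\emph{Step 2: the time average.} Choose a smooth positive function $\omega$ on $I$ such that
\begin{equation}\label{e:omega}
2|p(y)-1|\,|\omega'(y)|+2\max_{[\gt^{-1}(y),\gt(y)]}\omega\le\eta(y)\qquad(y\in I).
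\end{equation}
To obtain one, take a locally finite partition of unity with compact supports, and scale its $j$th member, $j\ge1$, so that it contributes at most $2^{-j}\eta$ to the left-hand side. Next choose a smooth $\nu$ with
\begin{equation}\label{e:nu}
\omega(y)\nu(y)\ge3\int_{\gt^{-1}(y)}^{\gt(y)}Q .
\end{equation}
For a truncated pair the right-hand side vanishes near $-\infty$, and we take $\nu=0$ near $-\infty$. These choices do not depend on $F$.

Start at $\theta=0$. The arc $[-1,1]$ is invariant in both modes. Put $z:=(-1)^\sigma\theta\in[-1,1]$. Between switches, $\dot Y=p(Y)-1$ and $\dot z=\nu(Y)\sin(1-z)$. At a switch, $z$ changes sign and $Y$ jumps to a value $Y^+\in[\gt^{-1}(Y),\gt(Y)]$. If $z\ge\frac12$ before the switch, then $Y^+=\gt(Y)$.

Let $\Phi:=F(Y)-\omega(Y)(1-z)$. The generator $\mathcal A$ of the switched process satisfies
\begin{align*}
\mathcal A\Phi={}&\LL F(Y)+\bigl[F(Y^+)-F(\gt(Y))+\omega(Y)\nu(Y)\sin(1-z)\bigr]\\
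&-(p(Y)-1)\omega'(Y)(1-z)-\omega(Y^+)(1+z)+\omega(Y)(1-z).
\end{align*}
The second line is at least $-\eta(Y)$ by~\eqref{e:omega}. The bracket is nonnegative. For $z\ge\frac12$ this holds because $Y^+=\gt(Y)$. For $z<\frac12$ it follows from $\sin(1-z)>\frac13$ and~\eqref{e:nu}. Hence $\mathcal A\Phi\ge h(Y)$.

Let $\tau_j$ be the $j$th switching instant. On $[0,t\wedge\tau_j]$ the process stays in a deterministic compact subset of the cylinder. Dynkin's formula therefore gives
\[
\E\int_0^{t\wedge\tau_j}h(Y(s))\dd s\le\sup F-\E\,\Phi(0).
\]
Letting $j\to\infty$ and dividing by $t$ proves~\eqref{e:avg}.

\emph{Step 3: passage to the plane.} Put $x:=r(u)(\cos\theta,\sin\theta)$, where $r:I\to\,]0,\infty[$ is a smooth increasing diffeomorphism. Set $f_i(0,d):=0$ and $V_i(0):=0$. The inequalities $u\le Y_i\le g(u)$ give (V1).

For a truncated pair take $r:=\sqrt{\ell^{-1}}$. Near the origin we then have
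\[
V_i(x)=\norm x^2,\qquad f_i(x,d)=(P\xi(d)-1)\,\frac{\varphi(\norm x^2)}{2\norm x^2}\,x .
\]
These are smooth, because $\varphi$ is smooth and $\varphi(0)=0$.

For the free pair, let $C(u)\ge1$ be a smooth nonincreasing bound for $|\dot u|+|\dot\theta|$ on $\{u\le0\}$, valid for both modes and all $\theta$. Choose $r$ with $r(u)=\int_{-\infty}^ue^s\dd s/C(s)$ for $u\le-1$. There $r$ and $r'$ are both at most $e^u/C(u)$, so $\norm{\dot x}\le e^u$. Thus the $f_i$ are continuous at the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conv}]
(i) Take a truncated pair with $P=2$. For $b\ge g(c)$, let $F_b$ be a $C^1$ function with
\[
F_b'(y)=1\quad(y\le c'),\qquad F_b'(y)=2\frac{H_b(y)}{H_b(c')}-e^{c'-y}\quad(y\ge c').
\]
By Lemma~\ref{l:series}(a), $F_b'>0$ on $]-\infty,b]$, and all the $|F_b'|$ have a common continuous majorant $Q$. Since $F_b'<0$ beyond $g(b)$, each $F_b$ is bounded above. For $y\le c'$ we have $\LL F_b\ge1$. For $y\ge c'$ we have $pF_b'\ge0$, and so
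\[
\LL F_b(y)\ge(KF_b'-F_b')(y)=e^{c'-g(y)}-\frac{2\kappa_b(y)}{H_b(c')} .
\]
Put $\eta(y):=\frac12\bigl(1\wedge e^{c'-g(y)}\bigr)$. Then $\LL F_b-\eta\ge\eta-2/H_b(c')$ on $I$. Lemma~\ref{l:real} provides a single system for which, for every $b\ge g(c)$,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\,\eta(Y(s))\dd s\le\frac2{H_b(c')} .
\]
The right-hand side tends to $0$ as $b\uparrow y_\infty$, because $H\equiv\infty$. Since $\eta$ is positive and nonincreasing, (V1) gives the claim.

(ii) Here $\int_{-\infty}^0\dd y/H<\infty$. Put $m(y):=2\int_{-\infty}^y\dd s/H(s)$ and $q:=mH-1$. By Lemma~\ref{l:series}(b), $m(y)H(y)\ge2\int_{-\infty}^ye^{s-y}\dd s=2$, so $q\ge1$. Choose $R\in I$ with $m(R)\le\ln2-\frac12$.

Take the free pair and $F':=q\,\kappa_{g(R)}$. Then $F$ is nondecreasing and eventually constant, hence bounded above. By~\eqref{e:key}, $\LL F=Kq-q\ge\frac12$ for $y\le R$. For $y>R$ we have $\LL F\ge-F'\ge-C$ with a constant $C\ge0$. Apply Lemma~\ref{l:real} with $Q:=1+F'$, $\eta:=\frac14$ and $h:=\frac14-(C+\frac12)\mathbf 1_{]R,y_\infty[}$. This gives
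\[
\liminf_{t\to\infty}\frac1t\int_0^t\PP(Y(s)>R)\dd s\ge\frac1{4C+2}.
\]
The system does not depend on $d$, so the claim follows from (V1).

(iii) We may assume that $\eps$ is smaller than the positive number $\pi_c(]R,y_\infty[)$. Put $\vartheta:=\pi_c(]R,y_\infty[)-\eps/2$. Choose a continuous function $\kappa$ with compact support such that $0\le\kappa\le\mathbf 1_{]R,y_\infty[}$ and $\int\kappa\dd\pi_c>\vartheta$. The function
\[
q:=\sum_{j\ge0}K^j\kappa-\vartheta H
\]
is continuous and satisfies $Kq-q=\vartheta-\kappa$. It is positive at $c$, hence on some $[c',c]$, and it is negative above the support of $\kappa$. Thus $F'(y):=q(y\vee c')$ defines a function $F$ that is bounded above.

Take a truncated pair with this $c'$, and with $P$ so large that $(P-1)q(c')\ge1+\int_{c'}^{g(c')}|q|$. Then $\LL F\ge1$ for $y\le c'$, and $\LL F=pq+\vartheta-\kappa\ge\vartheta-\kappa$ for $y\ge c'$. Apply Lemma~\ref{l:real} with $Q:=1+|F'|$, $\eta:=\eps/2$ and $h:=\vartheta-\eps/2-\kappa$. The time averages of $\PP(Y(s)>R)$ then have lower limit at least $\vartheta-\eps/2$, which proves the claim.
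\end{proof}

\subsection{The special cases}

\begin{proof}[Proof of Corollary~\ref{c:lin}]
We use the original units. If $\lb\ln\mu<\lambda_\circ$, choose $\lambda<\lambda_\circ$ and $\mu'>\mu$ with $\lb\ln\mu'<\lambda$. Assumption~\ref{a:V} holds with $\varphi(v)=\lambda v$, $\psi(v)=\mu'v$ and $\rho=\chi/(\lambda_\circ-\lambda)$. Since $K1=(\lb\ln\mu')/\lambda<1$, the function $M$ is a finite constant. So Theorem~\ref{t:main} applies.

If $\lb\ln\mu\ge\lambda_\circ$, take $\varphi(v)=\lambda_\circ v$ and $\psi(v)=\mu v$. Then $K1\ge1$, so $M\equiv\infty$. By~\eqref{e:dyn}, the system of Theorem~\ref{t:conv}(i) satisfies $\dot V_i=-\lambda_\circ V_i+\lambda_\circ V_i\,p(Y_i)\xi(d)$. The factor $V_i\,p(Y_i)$ is bounded, and $\xi$ is bounded and vanishes near $0$. Hence~\eqref{e:lin} holds with a linear $\chi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rec}]
In the normalized coordinate, $\lb\Delta=g(y)-y$. If $g(y)-y\le\varrho<1$ near $y_\infty$, then $K^j1\le\varrho^j$ there. So $H$ is finite everywhere, by Lemma~\ref{l:series}(b). Suppose also that $g(y)-y\le1$ for $y\le y_0$, and put
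\[
S(y):=\max_{[y_0,g(y_0)]}H+2(y_0+1-y).
\]
Then $H\le S$ on $[y_0,g(y_0)]$, and $1+KS(y)\le1+\int_y^{y+1}S=S(y)$ for $y\le y_0$. Induction on the partial sums of $H$ gives $H\le S$ on $]-\infty,g(y_0)]$. As $S$ grows only linearly, \eqref{e:test} holds.

If $g(y)-y\ge1$ near $y_\infty$, then $K^j1\ge1$ there, and $M\equiv\infty$. Finally, let $g(y)-y\ge\varrho>1$ for $y\le y_0$. Then $\inf_{]-\infty,y]}H\ge\varrho\inf_{]-\infty,y+\varrho]}H$ for $y\le y_0$. So $M$ grows at least exponentially as $y\to-\infty$, and~\eqref{e:test} fails.
\end{proof}

\section{Control Synthesis}\label{s:syn}

Theorem~\ref{t:main} needs only continuous vector fields, so it applies directly to closed loops built from universal formulae~\cite{SonU,LSW}. Consider $\dot x=f_\sigma(x,d)+G_\sigma(x)u$ with continuous matrices $G_i$. For $V_i\in C^1(\R^n)$ put
\[
a_i(x):=\max_{\rho(\norm d)\le V_i(x)}\tfrac{\partial V_i}{\partial x}(x)f_i(x,d)+\varphi(V_i(x)),\qquad b_i(x):=\bigl(\tfrac{\partial V_i}{\partial x}(x)G_i(x)\bigr)^{\mathsf T}.
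\]

\begin{proposition}
Assume {\rm(N1)}, {\rm(N3)}, {\rm(V1)} and {\rm(V3)}. Suppose that $a_i(x)<0$ whenever $x\ne0$ and $b_i(x)=0$. Suppose also that for each $\eps>0$ we have $a_i\le\eps\norm{b_i}$ near the origin. Let
\[
k_i:=-\frac{a_i+\sqrt{a_i^2+\norm{b_i}^4}}{\norm{b_i}^2}\,b_i\ \text{ where }b_i\ne0,\qquad k_i:=0\ \text{ elsewhere.}
\]
Then the feedback $u=k_\sigma(x)$ makes the system \iss{} in $L_1$.
\end{proposition}

\begin{proof}
The formula is continuous in $(a_i,b_i)$ on $\{b_i\ne0\}\cup\{a_i<0\}$, so $k_i$ is continuous for $x\ne0$. Near the origin $\norm{k_i}\le2\eps+\norm{b_i}$, and $b_i(0)=0$, so $k_i$ is continuous there too. Since $a_i+b_i^{\mathsf T}k_i\le0$, the closed loop satisfies (V2), and Theorem~\ref{t:main} applies.
\end{proof}

\section{Remarks on Semi-Markov Switching Signals}\label{s:remarks}

The second analysis result of~\cite{CL} concerns \emph{class UH}. There the holding times $S_j=\tau_j-\tau_{j-1}$ are i.i.d.\ and uniform on $[0,T]$, and the successive modes are i.i.d.\ and independent of the holding times. The data are as in~\eqref{e:lin}, with mode-dependent rates $\lambda_i\in\R$. Under the condition $\mu\,\E\,e^{-\lambda_{\sigma(\tau_1)}S_2}<1$, an estimate is obtained at the switching instants only.

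For completeness, we note that~\eqref{e:voc} extends this to all times by an elementary argument. Now $\Xi(t,s)=\mu^{N_\sigma(t,s)}\exp(-\int_s^t\lambda_\sigma)$. For small $\eps>0$, the variables $X_j:=\mu\exp\bigl((\eps-\lambda_{\sigma(\tau_{j-1})})S_j\bigr)$, $j\ge2$, are i.i.d.\ with mean $\varrho<1$. Let $J$ be the first index with $\tau_J>s$; it is a stopping time. The interval $[s,t]$ meets at most two incomplete holding intervals, each of length at most $T$. With $L:=\max_i|\lambda_i-\eps|$ we get
\[
e^{\eps(t-s)}\,\E\,\Xi(t,s)\le\mu e^{2LT}\sum_{l\ge0}\E\prod_{j=1}^lX_{J+j}=\frac{\mu e^{2LT}}{1-\varrho}.
\]
Hence~\eqref{e:ideal} holds with $\alpha=\alpha_1$. An exact test for nonlinear data under semi-Markov switching, or for mode-dependent nonlinear data under class G, is not obtained here.

\end{document}
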